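# Strong Convergence and Sharp Residual Rates of the Hybrid Halpern Type Proximal Point Algorithm with Nonsummable Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hybrid Halpern type proximal point algorithm of Liu and Zhang combines an inexact resolvent, a half-space projection with parameter $\rho_k\in[0,1]$, and an anchoring step with weight $\alpha_k$. It is known to converge strongly in Hilbert space when the errors $e^k$ are summable. We first show that, under the usual conditions on the other parameters, it suffices that $e^k\to0$ and that $\rho_k\|e^k\|$ be summable or $o(\alpha_k)$. We then determine the worst-case residual up to constant factors. For constant proximal and averaging parameters, slowly decreasing $\alpha_k$, and regularly decreasing $\rho_k$ and tolerances $\varepsilon_k$ with $\rho_k\varepsilon_k\le\alpha_k$, the order at the last iterate is
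$$\alpha_k+\alpha_k^{1/4}\varepsilon_k^{1/2}+\rho_k\varepsilon_k\alpha_k^{-1/2}+\varepsilon_k\sqrt{1+\log(1/\varepsilon_k)} .$$
With $\rho_k=0$ and a computable averaging weight, the two middle terms disappear. For $\alpha_k=2/(k+8)$ and nonincreasing tolerances, this version has worst-case residual $O(1/k)$ if and only if $\varepsilon_k=O(1/(k\sqrt{\log k}))$, which permits nonsummable errors.

**Keywords:** Hybrid Halpern Type Proximal Point Algorithm, Maximal Monotone Operator, Strong Convergence, Nonsummable Errors, Worst-Case Rate

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $M:\mathcal H\to2^{\mathcal H}$ is a maximal monotone operator whose zero set $S$ is nonempty. For $\lambda_k>0$ we write $J_k=(I+\lambda_kM)^{-1}$. The problem under study is to find $x$ with
$$0\in M(x).\tag{1}$$

Rockafellar [1] proved that $x^{k+1}=J_k(x^k+e^k)$ converges weakly to a solution when $\inf\lambda_k>0$ and the errors are summable. Güler [2] showed that convergence in norm can fail. Halpern's anchoring [3] restores it, through schemes such as
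$$x^{k+1}=\alpha_ku+\gamma_kx^k+\beta_kJ_k(x^k)+e^k,\qquad \alpha_k+\beta_k+\gamma_k=1.\tag{2}$$
In the studies [4]–[7] of such schemes, the errors are summable or of smaller order than $\alpha_k$.

Solodov and Svaiter [8], and later Zhang [9], corrected the inexact resolvent by projecting onto a half-space that contains $S$. Liu and Zhang [10] joined this correction to (2) and obtained Algorithm 3.1 below. Their main result [10, Theorem 3.2] gives $x^k\to P_S(u)$ provided $\liminf\lambda_k>0$ and
$$\alpha_k\to0,\quad\sum\alpha_k=\infty,\quad0<\liminf\beta_k\le\limsup\beta_k<1,\quad\sum\|e^k\|<\infty.\tag{3}$$
It gives no rate, although their paper suggests that the projection speeds up the method.

With exact resolvents, anchoring makes the residual $\|x^k-J_kx^k\|$ decay like $1/k$ for constant $\lambda_k$ [11]–[13]. Diakonikolas [14] allowed errors. The weakest requirement we know for keeping this rate is due to Yang, Lan, Hou, Liang and Toh [15]: the tolerances must satisfy $\sum k^2\varepsilon_k^2<\infty$, so powers must decay faster than $k^{-3/2}$. For relative errors, the regularized extragradient methods of [17] come within a logarithmic factor of the rate $1/k$.

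We strengthen the theorem of Liu and Zhang in three ways.

1. Theorem 3.1 weakens (3). When $\rho_k=0$, the errors need only tend to zero.
2. Theorems 3.2 and 3.3 give upper and lower bounds for the residual, for constant $\lambda_k$ and under (H1), (H2) and the two rules for $\beta_k$ in Section 3. They match for regularly decreasing data. With constant averaging and tolerances $k^{-a}$, $1<a<3/2$, passing from $\rho_k=1$ to $\rho_k=0$ improves the exponent from $a-\frac12$ to $\frac14+\frac a2$.
3. Under the second rule, the rate $1/k$ survives nonsummable errors. Corollary 3.1 gives the exact threshold for nonincreasing tolerances.

The analysis of [15] requires only an approximation of $J_kx^k$, whereas Algorithm 3.1 requires a point of the graph of $M$. This extra information does not by itself lower the exponent $3/2$, as Corollary 3.1 shows.

The proof of Theorem 3.1 is a standard argument, and the main work lies in Theorems 3.2 and 3.3. The second rule reproduces, under-relaxed, the extragradient step of [16]. The moving comparison point in the last-iterate proof is modelled on the subgradient analysis of Zamani and Glineur [18]. Rotations driven by oscillating parameters appear as counterexamples in [19].

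## 2. Preliminaries

We use the following standard facts [20]. The set $S$ is closed and convex. If $w^j\in M(y^j)$, $y^j\rightharpoonup y$ and $w^j\to0$, then $y\in S$. For $\lambda>0$, the map $R=I-(I+\lambda M)^{-1}$ vanishes exactly on $S$ and satisfies
$$\langle Rx-Ry,x-y\rangle\ge\|Rx-Ry\|^2.\tag{4}$$
Hence $R$ is nonexpansive, and so is $I-tR$ for $0\le t\le2$.

The projection $P_X$ onto a nonempty closed convex set is nonexpansive, and for $w\in X$,
$$\langle x-P_Xx,w-P_Xx\rangle\le0,\qquad\|P_Xx-w\|^2\le\|x-w\|^2-\|x-P_Xx\|^2.\tag{5}$$

**Lemma 2.1.** ([4]) Let $a_k\ge0$ satisfy $a_{k+1}\le(1-\alpha_k)a_k+\alpha_k\tau_k+b_k$, where $\alpha_k\in(0,1)$, $\sum\alpha_k=\infty$, $\limsup\tau_k\le0$, $b_k\ge0$ and $\sum b_k<\infty$. Then $a_k\to0$.

**Lemma 2.2.** If nonnegative numbers satisfy $a_{k+1}\le(a_k^2+b_k)^{1/2}+c_k$ for $m\le k<N$, then
$$a_N\le\Big(a_m^2+\sum_{k=m}^{N-1} b_k\Big)^{1/2}+\sum_{k=m}^{N-1} c_k.$$

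*Proof.* Use induction and $((s+t)^2+b)^{1/2}\le(s^2+b)^{1/2}+t$ for $s,t,b\ge0$. ◇

## 3. Algorithm and Convergence

The following is the algorithm of [10] with $\rho_k\in[0,1]$, except that $\gamma_k=0$ is allowed.

**Algorithm 3.1.** Fix $u,x^0\in\mathcal H$. For $k=0,1,\dots$:

*Step 1.* Choose $\lambda_k>0$, and find $y^k$ and $v^k\in\lambda_kM(y^k)$. The error is $e^k=y^k+v^k-x^k$, so that $y^k=J_k(x^k+e^k)$.

*Step 2.* Put $C_k=\{w:\langle v^k,w-y^k\rangle\le0\}$, choose $\rho_k\in[0,1]$, and let $t^k=P_{C_k}(x^k-\rho_k(x^k-y^k))$.

*Step 3.* Choose $\alpha_k,\beta_k>0$ and $\gamma_k\ge0$ with sum $1$, and let $x^{k+1}=\alpha_ku+\gamma_kx^k+\beta_kt^k$.

We write
$$z=P_S(u),\qquad p^k=P_{C_k}(x^k),\qquad d_k=\|x^k-p^k\|,\qquad\zeta^k=\beta_k\rho_k(y^k-p^k).$$

**Lemma 3.1.** For every $k$,
$$t^k=p^k+\rho_k(y^k-p^k),\qquad\|y^k-p^k\|\le\|e^k\|,\qquad\big|d_k-\|v^k\|\big|\le\|e^k\|,\tag{6}$$
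$$\|x^{k+1}-z\|\le\alpha_k\|u-z\|+(1-\alpha_k)\|x^k-z\|+\beta_k\rho_k\|e^k\|,\tag{7}$$
$$\|x^{k+1}-z\|^2\le(1-\alpha_k)\|x^k-z\|^2-\beta_kd_k^2+2\langle\alpha_k(u-z)+\zeta^k,x^{k+1}-z\rangle.\tag{8}$$

*Proof.* The set $C_k-y^k$ is a closed convex cone. Hence $P_{C_k}(y^k+s(x^k-y^k))=y^k+s(p^k-y^k)$ for $s\ge0$, and $s=1-\rho_k$ gives the first formula. The point $x^k+e^k=y^k+v^k$ has projection $y^k$ and distance $\|v^k\|$ from $C_k$. This gives the rest of (6).

By monotonicity $z\in C_k$, so $\|p^k-z\|^2\le\|x^k-z\|^2-d_k^2$. Now
$$x^{k+1}-z=w+\alpha_k(u-z)+\zeta^k,\qquad w=\gamma_k(x^k-z)+\beta_k(p^k-z),$$
which gives (7). By convexity, $\|w\|^2\le(1-\alpha_k)\|x^k-z\|^2-\beta_kd_k^2$. Then (8) follows from $\|w+b\|^2\le\|w\|^2+2\langle b,w+b\rangle$. ◇

**Remark 3.1.** If $\rho_k=1$, then $t^k=y^k$ and the projection is inactive. If $e^k=0$, then $t^k=y^k$ for every $\rho_k\in[0,1]$. So $\rho_k$ matters only when there are errors. In particular, the two error-free runs in [10, Section 4] should coincide.

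**Theorem 3.1.** Define $\sigma_0=0$ and $\sigma_{k+1}=(1-\alpha_k)\sigma_k+\beta_k\rho_k\|e^k\|$. If
$$\sum\alpha_k=\infty,\quad\alpha_k/\beta_k\to0,\quad\liminf\lambda_k>0,\quad e^k\to0,\quad\sigma_k\to0,$$
then $x^k\to P_S(u)$ strongly.

*Proof.* By (7), $\|x^k-z\|\le\max\{\|x^0-z\|,\|u-z\|\}+\sigma_k\le B_0$ for some $B_0$. Put
$$\tau_k=2\langle u-z,x^{k+1}-z\rangle-\beta_kd_k^2/\alpha_k .$$

Suppose $\tau_k\ge c>0$ along a subsequence. Along it, $d_k^2=O(\alpha_k/\beta_k)\to0$. By (6), the vectors $v^k$, $x^k-y^k$ and $x^{k+1}-x^k$ then tend to zero along it. Since $v^k/\lambda_k\in M(y^k)$, every weak cluster point of the corresponding $x^{k+1}$ lies in $S$. By (5), this contradicts $\tau_k\ge c$. Hence $\limsup\tau_k\le0$.

By (8), the numbers $a_k=\max\{\|x^k-z\|^2-2B_0\sigma_k,0\}$ satisfy $a_{k+1}\le(1-\alpha_k)a_k+\alpha_k\max\{\tau_k,0\}$. Lemma 2.1 completes the proof. ◇

**Remark 3.2.** By Lemma 2.1, $\sigma_k\to0$ whenever $\rho_k\|e^k\|$ is summable or $o(\alpha_k)$. So Theorem 3.1 contains [10, Theorem 3.2]. The condition on $\sigma_k$ cannot be weakened: if $M=0$, $x^0=u$ and all errors point in one direction, then $\|x^k-z\|=\sigma_k$.

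We turn to rates. From now on we assume:

**(H1)** $\lambda_k\equiv\lambda$, $\alpha_0\le\frac14$, and $0\le\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\le\frac12$.

**(H2)** Tolerances $\varepsilon_k\in[0,1]$ are given, and $\rho_k\varepsilon_k\le\alpha_k$.

A run is *admissible with scale* $D>0$ if $\|x^0-z\|\le D$, $\|u-z\|\le D$ and $\|e^k\|\le D\varepsilon_k$ for all $k$. Its residual is $\|Rx^k\|$. Note that $v^k=R(x^k+e^k)$.

Step $k$ is *regular* if $v^k\ne0$ and $\|v^k\|\ge4\|e^k\|$. By (6), such a step has $|d_k/\|v^k\|-1|\le\|e^k\|/\|v^k\|\le\frac14$. We consider two rules for $\beta_k$.

**Rule 1.** Fix $\beta\in(0,1]$ and take $\beta_k=(1-\alpha_k)\beta$.

**Rule 2.** Fix $\beta\in(0,\frac34]$ and $\rho_k=0$. Take $\beta_k=(1-\alpha_k)\beta\|v^k\|/d_k$ at regular steps, and $\beta_k=(1-\alpha_k)\beta$ at the others.

Both rules give $\frac35\beta\le\beta_k\le1-\alpha_k$. At a regular step $p^k=x^k-d_kv^k/\|v^k\|$, so
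$$x^{k+1}=\alpha_ku+(1-\alpha_k)(x^k-\beta\theta_kv^k)+\zeta^k,\qquad\theta_k\in[\tfrac34,\tfrac54],\tag{9}$$
where $\theta_k=d_k/\|v^k\|$ under Rule 1 and $\theta_k=1$ under Rule 2.

Define
$$\Delta_k=\begin{cases}\max\{\alpha_k,\ \varepsilon_k,\ \alpha_k^{1/4}\varepsilon_k^{1/2},\ \rho_k\varepsilon_k\alpha_k^{-1/2}\}&\text{under Rule 1},\\ \max\{\alpha_k,\ \varepsilon_k\}&\text{under Rule 2},\end{cases}\qquad\delta_k=\alpha_k\max_{j\le k}\frac{\Delta_j}{\alpha_j}.$$
Let $\Psi(\varepsilon)=\varepsilon\sqrt{1+\log(1/\varepsilon)}$, with $\Psi(0)=0$. For $N\ge2/\alpha_0$, put $n=\lfloor1/\alpha_N\rfloor\le N$ and $\bar\varepsilon_N=\max_{N-n\le k<N}\varepsilon_k$.

By (H1) and the monotonicity of $\delta_k/\alpha_k$,
$$a_{k+1}\ge(1-\alpha_k/2)a_k\quad\text{for each of } a_k=\alpha_k,\ \delta_k,\ \delta_k^2/\alpha_k.\tag{10}$$
Moreover $\alpha_N\le\alpha_k\le2\alpha_N$ and $\delta_k\le2\delta_N$ for $N-n\le k\le N$.

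Finally, set
$$\eta_k=\frac{\alpha_k}{\beta(1-\alpha_k)},\qquad G_k(q)=Rq+\eta_k(q-u),\qquad\mathcal B=\{q:\|q-z\|\le2\}.$$
Then $\eta_k\le4\alpha_k/(3\beta)$ and $0\le\eta_k-\eta_{k+1}\le\alpha_k^2/\beta$.

**Lemma 3.2.** Let $\|u-z\|\le1$, $\theta\in[\frac34,\frac54]$ and $Tq=q-(1-\alpha_k)\beta\theta G_k(q)$. Then $T$ maps $\mathcal B$ into itself. If $q\in\mathcal B$ and $q'=Tq+f\in\mathcal B$, then
$$\|G_{k+1}(q')\|\le\Big((1-\tfrac34\alpha_k)^2\|G_k(q)\|^2+\tfrac{10}\beta\|f\|^2\Big)^{1/2}+\tfrac{\alpha_k}\beta\big(2\|f\|+3\alpha_k\big).$$

*Proof.* Put $s=(1-\alpha_k)\beta\theta$, $a=s\eta_k=\theta\alpha_k$ and $\kappa=2(1-a)/s$. Then $\frac{11}{10}\le\kappa\le\frac{32}{9\beta}$. The first claim follows from $Tq=au+(1-a)(q-\frac2\kappa Rq)$.

Let $g=G_k(q)$ and $b=Rq'-Rq$. Then $G_k(q')=(1-a)g+b+\eta_kf$, and (4) gives $\langle b,f-sg\rangle\ge\|b\|^2$. Therefore
$$\|(1-a)g+b\|^2\le(1-a)^2\|g\|^2+\kappa\langle b,f\rangle-(\kappa-1)\|b\|^2\le(1-a)^2\|g\|^2+\frac{\kappa^2}{4(\kappa-1)}\|f\|^2 .$$
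The last coefficient is at most $10/\beta$. It remains to note that $\|G_{k+1}(q')-G_k(q')\|\le3\alpha_k^2/\beta$. ◇

**Theorem 3.2.** Assume (H1), (H2), and Rule 1 or Rule 2. There is a constant $K$, depending only on $\beta$ and $\alpha_0$, such that every admissible run with scale $D$ satisfies, for $N\ge2/\alpha_0$,
$$\Big(\frac1n\sum_{k=N-n}^{N-1}\|Rx^k\|^2\Big)^{1/2}\le KD\,\delta_N,\tag{11}$$
$$\|Rx^N\|\le KD\big(\delta_N+\Psi(\bar\varepsilon_N)\big).\tag{12}$$

*Proof.* By scaling we may take $D=1$. The letter $K$ denotes constants of the stated kind. By (7) and (H2), every $x^k$ lies in $\mathcal B$. Put $B=5/(\beta\alpha_0)\ge20/\beta$.

*Step 1: two kinds of indices.* Call $k$ *small* if $\|v^k\|<4\delta_k$, and *large* otherwise.

If $k$ is small, then $\|Rx^k\|\le5\delta_k$ and $\|x^{k+1}-x^k\|\le3\alpha_k+d_k+\varepsilon_k\le9\delta_k$. By (10), $\|Rx^{k+1}\|\le14\delta_k\le16\delta_{k+1}$. Hence
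$$\|G_{k+1}(x^{k+1})\|\le B\delta_{k+1}.\tag{13}$$

If $k$ is large, step $k$ is regular. Let $T_k$ be the map of Lemma 3.2 with $\theta=\theta_k$. For $q\in\mathcal B$, (9) gives
$$x^{k+1}-T_kq=(1-\alpha_k)A+P,\tag{14}$$
where
$$A=x^k-q-\beta\theta_k(v^k-Rq),\qquad P=\zeta^k+(\theta_k-1)\alpha_k(q-u).$$
Under Rule 2, $P=0$. Under Rule 1,
$$\|\zeta^k\|\le\rho_k\varepsilon_k\le\sqrt{\alpha_k}\,\delta_k,\qquad\alpha_k|\theta_k-1|\le\frac{\alpha_k\varepsilon_k}{4\delta_k}\le\frac14\sqrt{\alpha_k}\,\delta_k.$$
So in both cases $\|P\|\le2\sqrt{\alpha_k}\,\delta_k$.

Put $F=\|v^k-Rq\|$ and $h=\beta\theta_k\in[\frac34\beta,\frac54]$. Since $v^k=R(x^k+e^k)$, (4) gives $\langle v^k-Rq,x^k-q\rangle\ge F^2-\varepsilon_kF$. Using $2\varepsilon_kF\le\frac14F^2+4\varepsilon_k^2$, we obtain
$$\|A\|^2\le\|x^k-q\|^2-h(2-h)F^2+2h\varepsilon_kF\le\|x^k-q\|^2-\tfrac{3\beta}8F^2+5\varepsilon_k^2.\tag{15}$$

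*Step 2: proof of (11).* Define $q^0=x^0$. Let $q^{k+1}=T_kq^k$ if $k$ is large, and $q^{k+1}=x^{k+1}$ if $k$ is small. All $q^k$ lie in $\mathcal B$.

We claim that $\|G_k(q^k)\|\le B\delta_k$. This holds at $k=0$, since $\|G_0(x^0)\|\le1+2\eta_0\le5/\beta$. After a small index it is (13). After a large index, Lemma 3.2 with $f=0$ and (10) give
$$\|G_{k+1}(q^{k+1})\|\le(1-\tfrac34\alpha_k)B\delta_k+3\alpha_k^2/\beta\le(1-\tfrac12\alpha_k)B\delta_k\le B\delta_{k+1}.$$

Put $E_k=\|x^k-q^k\|$. Let $F_k=\|v^k-Rq^k\|$ for large $k$ and $F_k=0$ for small $k$. For large $k$, convexity and (14) give $E_{k+1}^2\le(1-\alpha_k)\|A\|^2+\|P\|^2/\alpha_k$. Hence, by (15),
$$E_{k+1}^2+\tfrac\beta4F_k^2\le(1-\alpha_k)E_k^2+9\delta_k^2 .$$
This inequality is trivial for small $k$. Induction with (10) yields $E_k^2\le18\delta_k^2/\alpha_k$. Summing the inequality over $N-n\le k<N$ then gives $\sum F_k^2\le Kn\delta_N^2$.

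For large $k$,
$$\|Rx^k\|\le\varepsilon_k+F_k+\|G_k(q^k)\|+3\eta_k\le F_k+K\delta_k,$$
while $\|Rx^k\|\le5\delta_k$ for small $k$. This proves (11).

*Step 3: a starting index for (12).* Write $\alpha=\alpha_N$, $\delta=\delta_N$ and $\varepsilon=\bar\varepsilon_N\le2\delta$. Let $l=\min\{n,\lceil\varepsilon^{-2}\rceil\}$, with $l=n$ if $\varepsilon=0$.

Some $m\in[N-l,N-1]$ satisfies $\|Rx^m\|\le K\delta$. If $l=n$, this follows from (11). Otherwise we sum (8), whose last term is at most $8\alpha_k$, and get $\sum_{k=N-l}^{N-1}\beta_kd_k^2\le20$. So some $d_m\le K\varepsilon$, and $\|Rx^m\|\le d_m+2\varepsilon\le K\delta$.

If $[m,N-1]$ contains small indices, replace $m$ by the successor of the last one and use (13). In either case $\|G_m(x^m)\|\le K\delta$. If now $m=N$, (12) follows. So assume that $m<N$ and that every index in $[m,N-1]$ is large.

*Step 4: steering the comparison point to $x^N$.* Define a new sequence by $q^m=x^m$ and
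$$q^{k+1}=T_kq^k+f^k,\qquad f^k=\frac{x^{k+1}-T_kq^k}{N-k}\qquad(m\le k<N).$$
Each $q^{k+1}$ is a convex combination of points of $\mathcal B$, and $q^N=x^N$. With $f^{m-1}=0$ we have $x^k-q^k=(N-k)f^{k-1}$. By (14) and (15),
$$\|f^k\|\le\Big(\|f^{k-1}\|^2+\frac{5\varepsilon^2}{(N-k)^2}\Big)^{1/2}+\frac{6\sqrt\alpha\,\delta}{N-k}.$$
Lemma 2.2 gives, with $j=N-k$,
$$\|f^k\|\le\varepsilon\sqrt{10/j}+6\sqrt\alpha\,\delta\,\big(1+\log(l/j)\big).$$
Now $\sum_{j=1}^l(1+\log(l/j))^2\le l\int_0^1(1-\log t)^2dt=5l$ and $l\alpha\le1$. Therefore
$$\Sigma:=\sum_{k=m}^{N-1}\|f^k\|^2\le20\varepsilon^2(1+\log l)+360\,\delta^2\le K\big(\Psi(\varepsilon)^2+\delta^2\big).$$
Lemmas 3.2 and 2.2 and the Cauchy–Schwarz inequality now yield
$$\|G_N(x^N)\|\le K(\delta^2+\Sigma)^{1/2}+K\alpha\sqrt{l\Sigma}+Kl\alpha^2\le K\big(\delta+\Psi(\varepsilon)\big).$$
Since $\|Rx^N\|\le\|G_N(x^N)\|+3\eta_N$, this proves (12). ◇

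**Theorem 3.3.** Assume (H1), (H2), and Rule 1 or Rule 2. Let $\alpha_k\to0$, and let $\varepsilon_k$ and $\rho_k$ be nonincreasing. There is $c>0$, depending only on $\beta$, such that for every sufficiently large $N$:

(1) some admissible run with scale $1$ and a linear $M$ on $\mathbb R^2$ has $\|Rx^k\|\ge c\Delta_N$ for all $N-n\le k\le N$;

(2) some admissible run with scale $1$ and a linear $M$ on a Euclidean space has $\|Rx^N\|\ge c\Psi(\varepsilon_N)$.

*Proof.* We may take $\lambda=1$. Write $\alpha=\alpha_N$, $\varepsilon=\varepsilon_N$ and $\rho=\rho_N$. Errors not specified below are zero. The letters $c$ and $K$ denote positive constants depending only on $\beta$.

(1) Identify $\mathbb R^2$ with $\mathbb C$. It suffices to treat each term of $\Delta_N$ separately.

*The term $\alpha$.* Take $M=I$ and $u=x^0=1$. All iterates are positive, so $x^{k+1}\ge\alpha_k$, while $Rx=x/2$.

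*The term $\varepsilon$.* Take $M=I$, $u=x^0=\varepsilon$, and $e^k=\varepsilon$ for $k\le N$. Then $y^k=t^k=x^k=\varepsilon$, and the residual is $\varepsilon/2$.

The other two terms concern Rule 1 and may be assumed positive. Put $n'=\lfloor n/2\rfloor$ and $m=N-n-n'$. For large $N$ we have $m\ge0$ and $\alpha\le\frac1{16}$, and
$$\alpha\le\alpha_k\le4\alpha\ \ (m\le k\le N),\qquad\tfrac14\le n'\alpha\le\tfrac12,\qquad(1-5\alpha)^{N-m}\ge\exp(-15).\tag{16}$$
Let $\omega=\sqrt\alpha$ and $Mx=i\omega x$. The resolvent is multiplication by $J=1/(1+i\omega)$. We have $\operatorname{Re}J\ge1-\alpha$ and $|Rx|\ge\omega|x|/2$.

*The term $\rho\varepsilon\alpha^{-1/2}$.* Take $u=x^0=0$. For $m\le k<N$, let $e^k=\varepsilon\chi_k$, where $|\chi_k|=1$ and $x^k=|x^k|\chi_k$. Then $y^k=(|x^k|+\varepsilon)J\chi_k$. Since $\langle v^k,y^k\rangle=0$, the set $C_k$ is a cone. Hence $p^k=|x^k|J\chi_k$ and $t^k=(|x^k|+\rho_k\varepsilon)J\chi_k$. Taking components along $\chi_k$ gives
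$$|x^{k+1}|\ge(1-5\alpha)\big(|x^k|+\beta\rho\varepsilon\big).$$
By (16), $|x^k|\ge c\rho\varepsilon/\alpha$ for $N-n\le k\le N$, as required.

*The term $\alpha^{1/4}\varepsilon^{1/2}$.* Put $r=\varepsilon^{1/2}\alpha^{-1/4}$. The term equals $\omega r$, and $\varepsilon=\omega r^2$. If $r>\frac1{20}$, then $\omega r\le20\varepsilon$, and the second example applies. So let $\nu=10r\le\frac12$, and take $u=x^0=1$.

For $|\vartheta|\le\nu$, the point $y^k=x^k/(1+i\omega(1+\vartheta))$ corresponds to the error $e^k=-i\omega\vartheta y^k$. This error is admissible whenever $|x^k|\le r/10$. Since $x^k-y^k=(1+\vartheta)v^k$, we get $p^k=t^k=y^k$. Thus
$$x^{k+1}=\alpha_k+\mu_k(\vartheta)x^k,\qquad\mu_k(\vartheta)=(1-\alpha_k)\Big(1-\beta+\frac\beta{1+i\omega(1+\vartheta)}\Big).$$
A second-order expansion shows that
$$|\mu_k(\vartheta)-\exp(-i\beta\omega(1+\vartheta))|\le8\alpha\qquad(m\le k\le N).\tag{17}$$

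For real $\phi$, put $\psi_k=\beta\omega k+\phi$ and $\Theta_k=\psi_k+\nu\sin\psi_k$. Then $\Theta_{k+1}-\Theta_k=\beta\omega(1+\vartheta_k)$ with $|\vartheta_k|\le\nu$. The mean of $\cos\Theta_{k+1}$ over $\phi\in[0,2\pi]$ is
$$-\frac1{2\pi}\int_0^{2\pi}\sin\psi\,\sin(\nu\sin\psi)\,d\psi\le-\frac\nu\pi .$$
By (16), we can therefore fix $\phi$ so that
$$\Big|\sum_{k=m}^{m+n'-1}\alpha_k\exp(i\Theta_{k+1})\Big|\ge\frac\nu{4\pi}>\frac{7r}{10}.\tag{18}$$

Use $\vartheta=\vartheta_k$ from $k=m$ until the first $j\in[m,m+n']$ with $|x^j|>r/10$, and use exact steps afterwards. Such a $j$ exists. Otherwise, summing the increments of $\exp(i\Theta_k)x^k$ and using (17) would bound the sum in (18) by $(2+8\alpha n')r/10\le6r/10$.

For $j\le k\le N$, write $x^k=w^k+o^k$. Here $w^k=\mu_{k-1}(0)\cdots\mu_j(0)x^j$, and $o^k$ is the exact run started from $o^j=0$. Since $\operatorname{Re}\mu_k(0)\ge1-5\alpha$, (16) gives $|w^k|\ge cr$. Exact steps are those of Lemma 3.2 with $\theta=1$ and $f=0$, and $|G_j(0)|=\eta_j$. Hence $|Ro^k|\le K\alpha$, and
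$$|Rx^k|\ge c\,\omega r-K\alpha .$$
Either the right side is at least $c\,\omega r/2$, or $\omega r\le2K\alpha/c$ and the first example applies.

(2) Let $\varepsilon_*>0$ be small, depending only on $\beta$. Since $\Psi(\varepsilon)\le K\varepsilon^{7/8}$, part (1) suffices if $\varepsilon\le\alpha^2$, or if Rule 1 is used and $\varepsilon\le\alpha^{2/3}$. It also suffices if $\varepsilon\ge\varepsilon_*$. Assume that none of these cases occurs.

Let $L$ be the largest integer with $n_1:=\sum_{j=1}^L4^j\le\varepsilon^{-1/4}$. Then $L\ge c(1+\log(1/\varepsilon))$ and $n_1\le\alpha^{-1/2}\le n$. Put $\omega_j=2^{-j}$. On $\mathbb R\times\mathbb C^L$ take
$$M(x_0,x_1,\dots,x_L)=(\varepsilon x_0,i\omega_1x_1,\dots,i\omega_Lx_L),\qquad u=x^0=(1,0,\dots,0).$$
For $k<N-n_1$ let $e^k=Mu$. Then $y^k=x^k=u$, and the run does not move.

Divide the next $n_1$ steps into phases $j=L,L-1,\dots,1$, where phase $j$ has $4^j$ steps. On the $j$th coordinate, $R$ is multiplication by $R_j=i\omega_j/(1+i\omega_j)$. During phase $j$, let $e^k$ have only its $j$th coordinate nonzero, with
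$$-R_je^k_j=|R_j|\frac\varepsilon{16}\chi,\qquad\text{where }|\chi|=1\text{ and }x_j^k=|x_j^k|\chi .$$
On these steps $\alpha_k\le2\alpha\le\omega_j^2/2$ for every $j$. Moreover $\sum\|\zeta^k\|\le2\varepsilon^{5/4}$. Indeed, $\zeta^k=0$ under Rule 2, while $\|\zeta^k\|\le\alpha_k\le2\varepsilon^{3/2}$ under Rule 1.

As long as $|x_0^k-1|\le\frac12$, we have $\|v^k\|\ge\varepsilon x_0^k/(1+\varepsilon)\ge\varepsilon/4$, so the step is regular. By (9), it increases $|x_0^k-1|$ by at most $2\varepsilon+\|\zeta^k\|$. The total increase is at most $2\varepsilon^{3/4}+2\varepsilon^{5/4}\le\frac12$. Hence all $n_1$ steps are regular.

Since $\operatorname{Re}R_j\le\omega_j^2$ and $|R_j|\ge\omega_j/2$, (9) gives
$$|x_j^{k+1}|\ge(1-2\omega_j^2)|x_j^k|-\|\zeta^k\|+\begin{cases}\beta\omega_j\varepsilon/60&\text{during phase }j,\\0&\text{otherwise.}\end{cases}$$
At most $\frac43\omega_j^{-2}$ steps separate the start of phase $j$ from $N$. Therefore
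$$|x_j^N|\ge\exp(-6)\frac{\beta\varepsilon}{60\,\omega_j}-2\varepsilon^{5/4}\ge\frac{c\,\varepsilon}{\omega_j}.$$
Each of the $L$ complex coordinates of $Rx^N$ thus has modulus at least $c\varepsilon/2$. This gives $\|Rx^N\|\ge c\varepsilon\sqrt L/2$ and proves (2). ◇

Let $\mathcal W_N$ be the sup of $\|Rx^N\|/D$ over all Hilbert spaces, operators and admissible runs.

**Corollary 3.1.** Assume the hypotheses of Theorem 3.3.

(1) If $\Delta_k/\alpha_k$ is nondecreasing and $\bar\varepsilon_N=O(\varepsilon_N)$, then $\mathcal W_N$ has exact order $\Delta_N+\Psi(\varepsilon_N)$. The worst case of the mean in (11) has exact order $D\Delta_N$.

(2) Let $\alpha_k=2/(k+8)$. Under Rule 1, $\mathcal W_N=O(1/N)$ if and only if $\varepsilon_k=O(k^{-3/2})$. Under Rule 2, $\mathcal W_N=O(1/N)$ if and only if $\varepsilon_k=O(1/(k\sqrt{\log k}))$.

*Proof.* In (1) we have $\delta_k=\Delta_k$, so Theorems 3.2 and 3.3 match.

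In (2), either tolerance bound gives, under its rule, $\delta_N+\Psi(\bar\varepsilon_N)=O(1/N)$. Conversely, if $\mathcal W_N=O(1/N)$, Theorem 3.3 forces $\alpha_N^{1/4}\varepsilon_N^{1/2}=O(1/N)$ under Rule 1 and $\Psi(\varepsilon_N)=O(1/N)$ under Rule 2. These imply the stated bounds. ◇

**Remark 3.3.** The first two examples in the proof of Theorem 3.3 work for every choice of $\beta_k$ and $\rho_k$, adaptive or not. So, for given $\alpha_k$ and under the regularity in Corollary 3.1(1), no such choice improves the order of (11) attained by Rule 2.

The logarithm in (12) can be avoided by returning the iterate with the smallest computable value $\|v^k\|$ among $N-n\le k<N$. This follows from (11), because $|\|v^k\|-\|Rx^k\||\le\|e^k\|$.

## 4. Numerical Example

Take $\alpha_k=2/(k+8)$ and $\varepsilon_k=\alpha_k^a$ with $a>0$. Table 1 lists the orders given by Corollary 3.1(1). They are proved values, not simulation results. For the mean in (11), the logarithms are deleted.

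**Table 1.** Exact order of $\mathcal W_N$.

| Tolerance exponent | Rule 1, constant $\rho\in(0,1]$ | Rule 1, $\rho=0$ | Rule 2 |
|---|---|---|---|
| $0<a\le\frac12$ | iterates may be unbounded | $N^{-a}\sqrt{\log N}$ | $N^{-a}\sqrt{\log N}$ |
| $\frac12<a<1$ | iterates may be unbounded | $N^{-1/4-a/2}$ | $N^{-a}\sqrt{\log N}$ |
| $a=1$ | $N^{-1/2}$ | $N^{-3/4}$ | $N^{-1}\sqrt{\log N}$ |
| $1<a<\frac32$ | $N^{1/2-a}$ | $N^{-1/4-a/2}$ | $N^{-1}$ |
| $a\ge\frac32$ | $N^{-1}$ | $N^{-1}$ | $N^{-1}$ |

By Theorem 3.1, $x^k\to P_S(u)$ throughout the last two columns, and for constant $\rho>0$ when $a>1$.

For the remaining entries, take $\mathcal H=\mathbb R$, $M=0$, $u=x^0=0$ and $e^k=\alpha_k^a$ with $a\le1$. Rule 1 gives
$$x^N=\frac{\beta\rho}{(N+6)(N+7)}\sum_{k<N}(k+6)(k+7)\alpha_k^a\sim\frac{2^a\beta\rho}{3-a}\,N^{1-a}.$$
For $\rho>0$, this run is unbounded if $a<1$. If $a=1$, it converges to $\beta\rho$ instead of $P_S(u)=0$.

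## 5. Conclusions

The half-space projection does improve the Halpern type proximal point algorithm, but only in the presence of errors. With $\rho_k=0$ and the parameter conditions of Theorem 3.1, every null error sequence gives strong convergence. Under (H1), (H2) and the regularity in Corollary 3.1, the worst-case residual of both rules is determined up to constants. The term $\alpha_k^{1/4}\varepsilon_k^{1/2}$ comes from fluctuations in the length of the projection step, and Rule 2 removes it.

The rate theorems require constant $\lambda_k$, and (H1) includes $\alpha_k=2/(k+8)$ but not $1/(k+2)$. The lower bounds concern Algorithm 3.1 and use examples that depend on $N$. Optimal constants and rates for variable $\lambda_k$ are not determined here.
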